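\documentclass[10pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ym}{\mathcal Y_K^-}
\newcommand{\Yp}{\mathcal Y_K^+}
\newcommand{\Tg}{T_{\mathrm{geom}}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title[Finite differences and observability]
{Finite Differences and Observability for Transport Systems}
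\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Simpore's observability theorems
for the system \(q_t+A^\top q_x=0\) on the real line, observed through
\(B^\top q\), when \(A\) is diagonalizable over \(\R\) and \((A,B)\)
satisfies the Kalman rank condition. The whole-line estimate, with its
optimal dependence on time, follows from a rescaling of the Kalman layers.

Suppose moreover that the \(p\) characteristic speeds are nonzero, and that
the observation set is a union of intervals with lengths bounded below and
gaps bounded above. We deduce the localized estimate from the whole-line one
by applying a telescoping inequality once for each speed. This gives the same
geometric time \(\Tg\) as the original proof and the same cost
\((T-\Tg)^{-(2p-1)}\) as \(T\downarrow\Tg\). The reduction takes place in
physical space and needs no spectral inequality. It holds for every \(B\)
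and every \(A\) with real nonzero spectrum, with \(p\) the degree of the
minimal polynomial of \(A\).
\end{abstract}

\maketitle

\section{Introduction}

A sensor placed on a hyperbolic system may miss information in two ways: it
may record only some components of the state, and it may cover only part of
space. We show that, for constant-coefficient systems on the line, these two
difficulties can be treated independently, each by an elementary argument.

Let \(A\in\R^{N\times N}\), \(B\in\R^{N\times m}\) and \(\cO\subset\R\). The
control system
\begin{equation}\label{eq:control}
y_t+Ay_x=B\chi_{\cO}u \quad\text{in }(0,T)\times\R,\qquad y(0)=y_0,
\end{equation}
has the adjoint
\begin{equation}\label{eq:adjoint}
q_t+A^\top q_x=0 \quad\text{in }(0,T)\times\R,\qquad q(T)=q_T .
\end{equation}
The problem is to estimate \(q_T\) from the values of \(B^\top q\) on
\((0,T)\times\cO\). For \(A\) diagonalizable over \(\R\) and \((A,B)\)
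satisfying the Kalman rank condition, Simpore \cite{S1} identified the norm
that can be recovered when \(\cO=\R\). His main theorem says that the same
norm is recovered from a set with bounded gaps, provided that the speeds are
nonzero and the slowest wave has time to cross every gap.

We use the unitary Fourier transform in \(x\), with
\(\widehat{\partial_xf}=i\xi\widehat f\). Real matrices also act on complex
vectors, and \(|\cdot|\) is the Euclidean norm.

\subsection{Filling the gaps by finite differences}

Consider an observed signal made of two waves,
\(w(t,x)=f(x-t)+g(x+t)\). One may try to extract \(f\) and \(g\) from the
measurements. This is unstable at low frequency, since \(f+c\) and \(g-c\)
produce the same signal, and low frequencies then need a separate argument.

We reconstruct \(w\) itself instead. For small \(h>0\), the difference
\[
w(t+h,x+h)-w(t,x)=g(x+t+2h)-g(x+t)
\]
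is a single wave. It is measured on a slightly smaller observation set, so
it is known in the gaps as well, by transport along its characteristics. We
therefore know the increments of \(w\) along every line of speed \(1\). Each
such line meets the observation set, where \(w\) is known, and adding up the
increments gives \(w\) on the whole line. With \(p\) speeds, the same step is
repeated \(p\) times.

\subsection{Main contributions}

\begin{itemize}
\item For \(A\) with real nonzero spectrum and arbitrary \(B\), we bound the
whole-line observation by the observation on a bounded-gap set, with an
explicit constant, for every time above the geometric time
(Theorem~\ref{thm:compare}).
\item For \(A\) diagonalizable over \(\R\), under the Kalman condition, we
determine the size of the observation Gramian at all times and frequencies by
one rescaling (Proposition~\ref{prop:gramian}).
\item Together, these prove the whole-line and localized theorems of
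\cite{S1} at full strength (Theorems~\ref{thm:global}
and~\ref{thm:local}).
\end{itemize}
The proofs of these results use linear algebra, compactness in finite
dimension, the Cauchy--Schwarz inequality, and the theorems of Fubini and
Plancherel. They use no result from \cite{S1}.

\subsection{Related work}

Theorems~\ref{thm:global} and~\ref{thm:local}, and the space in which they
are stated, are due to Simpore \cite[Theorems~2.1 and~2.2]{S1}. His
whole-line proof combines a Taylor expansion at low frequency, compactness at
intermediate frequency, and estimates of oscillatory cross terms at high
frequency. His localized proof isolates each wave with a differential
operator and recovers it in a negative Sobolev space, through a right inverse
built from cutoff functions. Low frequencies are treated by the
Logvinenko--Sereda inequality \cite{Ko}, and the two frequency ranges are
then recombined. Our proof replaces all of this localized analysis by
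Lemma~\ref{lem:telescope} and an induction.

A second approach appears in \cite{S2}. There, localized observability is
obtained for arbitrary real Jordan structure and nonzero speeds from an
abstract compactness criterion on translation hulls, together with a
uniqueness theorem for uniformly local states. The general estimate
\cite[(1.6)]{S2} does not specify how the constant depends on \(T\). That
paper also proves failure of observability at the geometric time, and finds
the exact cost for one \(2\times2\) Jordan block.

Our tools have classical sources. Removing waves by a product of commuting
operators is the method of Zuazua \cite{Z}, which \cite{S1} follows. Its
finite-difference version is standard for sums of ridge functions
\cite{P,AI}. Spreading an estimate from a subset by means of directional
differences is familiar from Whitney-type inequalities; see \cite{DP}. The
rescaling in Section~\ref{sec:whole} is the dilation used for Kolmogorov
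operators by Lanconelli and Polidoro \cite{LP}, and the small-time rate that
it produces goes back to Seidman \cite{Se}. What is new here, to our
knowledge, is Theorem~\ref{thm:compare} with its explicit constant, and its
proof by successive summation of differences without separating the waves.

\subsection{Organization of the paper}

The statements are collected in Section~\ref{sec:main}.
Section~\ref{sec:whole} treats observation on the whole line and
Section~\ref{sec:local} treats localized observation.
Section~\ref{sec:conclusion} contains closing comments.

\section{Main results}\label{sec:main}

If \(A\) has real spectrum and \(q_T\) lies in the Schwartz space
\(\mathcal S(\R;\R^N)\), the solution of \eqref{eq:adjoint} is given by
\begin{equation}\label{eq:fourier}
\widehat q(t,\xi)=e^{i(T-t)\xi A^\top}\widehat q_T(\xi).
\end{equation}
This formula defines a smooth function \(q\) on all of \(\R^2\).

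\subsection{Kalman layers and the observation space}

The \emph{Kalman condition} asks that
\(\cK_k:=\operatorname{Ran}(B,AB,\dots,A^kB)\) equal \(\R^N\) for some
\(k\ge0\). Let \(K\) be the least such \(k\). Put \(\cK_{-1}=\{0\}\) and
\(\cV_k=\cK_k\cap\cK_{k-1}^\perp\), and let \(\Pi_k\) be the orthogonal
projector onto \(\cV_k\). Then \(\R^N\) is the orthogonal sum of
\(\cV_0,\dots,\cV_K\), and both \(\cV_0\) and \(\cV_K\) are nonzero.

Following \cite{S1}, let \(\Ym\) be the completion of
\(\mathcal S(\R;\R^N)\) for the norm
\[
\|f\|_{\Ym}^2=\sum_{k=0}^K\int_\R\rho_k(\xi)\,|\Pi_k\widehat f(\xi)|^2\,d\xi,
\qquad \rho_k(\xi)=\min\{|\xi|^{2k},1\}.
\]
When \(A\) is diagonalizable over \(\R\), the solution and its observation
extend by continuity to data in \(\Ym\). We check this in
Section~\ref{sec:global-proof}.

\subsection{Whole-line and localized observability}

\begin{theorem}\label{thm:global}
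Let \(A\) be diagonalizable over \(\R\) and let \((A,B)\) satisfy the Kalman
condition. There is \(C_*=C_*(A,B)\) such that, for all \(T>0\) and
\(q_T\in\Ym\),
\begin{equation}\label{eq:global}
\|q_T\|_{\Ym}^2\le C_*\max\{T^{-1},T^{-(2K+1)}\}
\int_0^T\!\!\int_\R|B^\top q|^2\,dx\,dt .
\end{equation}
The dependence on \(T\) is optimal: for every \(T>0\), the best constant is
at least \(c_*\max\{T^{-1},T^{-(2K+1)}\}\), where \(c_*=c_*(A,B)>0\).
\end{theorem}

For localized observation we assume the \emph{bounded-gap condition}
\begin{equation}\label{eq:BG}\tag{BG}
\cO=\bigcup_{j\in\Z}(a_j,b_j),\quad b_j<a_{j+1},\quad
\ell:=\inf_j(b_j-a_j)>0,\quad G:=\sup_j(a_{j+1}-b_j)<\infty .
\end{equation}
For \(\sigma(A)\subset\R\setminus\{0\}\), set
\[
\lambda_*=\min_{\lambda\in\sigma(A)}|\lambda|,\qquad
\Lambda=\max_{\lambda\in\sigma(A)}|\lambda|,\qquad
\Tg=\frac{G}{\lambda_*}>0 .
\]
Throughout, \(p\) is the degree of the minimal polynomial of \(A\). If \(A\)
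is diagonalizable, this is the number of distinct eigenvalues.

\begin{theorem}\label{thm:local}
In addition to the hypotheses of Theorem~\ref{thm:global}, suppose that
\(0\notin\sigma(A)\) and that \(\cO\) satisfies \eqref{eq:BG}. For each
\(T_1>\Tg\) there is \(C=C(A,B,\ell,G,T_1)\) such that, for all
\(T\in(\Tg,T_1]\) and \(q_T\in\Ym\),
\begin{equation}\label{eq:local}
\|q_T\|_{\Ym}^2\le\frac{C}{(T-\Tg)^{2p-1}}
\int_0^T\!\!\int_\cO|B^\top q|^2\,dx\,dt .
\end{equation}
\end{theorem}

The passage from the first theorem to the second is the following inequality.
It requires neither diagonalizability nor the Kalman condition.

\begin{theorem}\label{thm:compare}
Let \(\sigma(A)\subset\R\setminus\{0\}\), let \(B\) be arbitrary, and let
\(\cO\) satisfy \eqref{eq:BG}. For \(T>\Tg\), put
\begin{equation}\label{eq:hn}
h=\frac{\min\{\ell,\ \lambda_*(T-\Tg)\}}{3p\Lambda},\qquad
n=\lceil T/h\rceil .
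\end{equation}
Then, for every \(q_T\in\mathcal S(\R;\R^N)\),
\begin{equation}\label{eq:compare}
\int_0^T\!\!\int_\R|B^\top q|^2\,dx\,dt
\le 8^p\,n^{2p-1}\int_0^T\!\!\int_\cO|B^\top q|^2\,dx\,dt .
\end{equation}
\end{theorem}

\subsection{Controllability consequences}

Let \(\Yp\) be the dual of \(\Ym\), and let \(S(T)\) be the transpose of the
map \(q_T\mapsto q(0)\). The final state of \eqref{eq:control} is defined by
\[
\langle y(T),q_T\rangle=\langle S(T)y_0,q_T\rangle
+\int_0^T\!\!\int_\cO u\cdot B^\top q\,dx\,dt,\qquad q_T\in\Ym .
\]
The usual duality argument \cite{L} then gives \cite[Corollary~2.5]{S1}.

\begin{corollary}
In the setting of Theorem~\ref{thm:global} (with \(\cO=\R\)) or of
Theorem~\ref{thm:local}, let \(C(T)\) be the factor in front of the integral
in \eqref{eq:global} or \eqref{eq:local}. For all \(y_0,y_d\in\Yp\) there is
\(u\in L^2((0,T)\times\cO;\R^m)\) such that \(y(T)=y_d\) and
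\(\|u\|_{L^2}^2\le C(T)\|y_d-S(T)y_0\|_{\Yp}^2\).
\end{corollary}

\begin{proof}
By observability, the linear form
\(B^\top q|_{(0,T)\times\cO}\mapsto\langle y_d-S(T)y_0,q_T\rangle\) is well
defined, with \(L^2\)-norm at most \(C(T)^{1/2}\|y_d-S(T)y_0\|_{\Yp}\).
Take for \(u\) its Riesz representative in the closure of the space of
observations.
\end{proof}

\section{Whole-line observability: rescaling of the Kalman layers}
\label{sec:whole}

In this section the hypotheses of Theorem~\ref{thm:global} are in force. The
constants implicit in \(\lesssim\), \(\gtrsim\) and \(\asymp\) depend only on
\((A,B)\). Since \(A\) is diagonalizable over \(\R\),
\begin{equation}\label{eq:group}
|e^{irA^\top}z|\asymp|z|\qquad(r\in\R,\ z\in\C^N).
\end{equation}

\subsection{Two-sided estimate of the Gramian}

\begin{proposition}\label{prop:gramian}
For all \(T>0\), \(\xi\in\R\) and \(z\in\C^N\),
\begin{equation}\label{eq:gramian}
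\int_0^T|B^\top e^{is\xi A^\top}z|^2\,ds
\asymp T\sum_{k=0}^K\rho_k(T\xi)\,|\Pi_kz|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The left side equals \(TF(T\xi,z)\), where
\(F(\eta,z)=\int_0^1|B^\top e^{is\eta A^\top}z|^2\,ds\). We must therefore
show that \(F(\eta,z)\asymp\sum_k\rho_k(\eta)|\Pi_kz|^2\).

\step{Step 1: Block structure and rescaling.}
Since \(\cV_0=\operatorname{Ran}B\), we have \(\ker B^\top=\ker\Pi_0\). Next,
\[
\cK_{k+1}=\cK_0+A\cK_{k-1}+A\cV_k=\cK_k+A\cV_k .
\]
Hence \(\Pi_jA\Pi_k=0\) for \(j>k+1\), and \(\Pi_{k+1}A\) maps \(\cV_k\) onto
\(\cV_{k+1}\). By transposition,
\begin{equation}\label{eq:blocks}
\Pi_kA^\top\Pi_j=0\ \text{ for }j>k+1,\qquad
\Pi_kA^\top\text{ is injective on }\cV_{k+1}\ \text{ for }k<K .
\end{equation}
Injectivity persists after complexification. Define two matrix polynomials
in \(\eta\), with indices running from \(0\) to \(K\):
\[
D_\eta=\sum_k\eta^k\Pi_k,\qquad
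M_\eta=\sum_{j\le k+1}\eta^{k+1-j}\,\Pi_kA^\top\Pi_j .
\]
By \eqref{eq:blocks}, \(M_\eta D_\eta=D_\eta(\eta A^\top)\). Also
\(B^\top D_\eta=B^\top\). Consequently
\begin{equation}\label{eq:conj}
D_\eta e^{is\eta A^\top}=e^{isM_\eta}D_\eta,\qquad
B^\top e^{is\eta A^\top}=B^\top e^{isM_\eta}D_\eta .
\end{equation}

\step{Step 2: The range \(|\eta|\le1\).}
Fix \(\eta\in[-1,1]\), the value \(0\) included. Suppose that
\(\psi(s)=e^{isM_\eta}v\) satisfies \(B^\top\psi=0\) on \([0,1]\). Then
\(\Pi_0\psi=0\) there. If \(\Pi_0\psi=\dots=\Pi_k\psi=0\) on \([0,1]\) for
some \(k<K\), then
\[
0=\Pi_k\psi'=i\Pi_kM_\eta\psi=i\Pi_kA^\top\Pi_{k+1}\psi ,
\]
so \(\Pi_{k+1}\psi=0\) by \eqref{eq:blocks}. By induction \(v=0\).

Thus the continuous function
\((\eta,v)\mapsto\int_0^1|B^\top e^{isM_\eta}v|^2\,ds\) is positive on the
compact set \(\{|\eta|\le1,\ |v|=1\}\). By homogeneity it is comparable to
\(|v|^2\) for \(|\eta|\le1\). Taking \(v=D_\eta z\) and using
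\eqref{eq:conj}, we obtain
\[
F(\eta,z)\asymp|D_\eta z|^2=\sum_k\rho_k(\eta)|\Pi_kz|^2 .
\]

\step{Step 3: The range \(|\eta|>1\).}
Here all weights equal \(1\), and \(F(\eta,z)\lesssim|z|^2\) by
\eqref{eq:group}. For the lower bound, let \(\pm\) be the sign of \(\eta\)
and cut \([0,|\eta|]\) into unit intervals. Step 2 at \(\pm1\) and
\eqref{eq:group} give
\[
F(\eta,z)=\frac1{|\eta|}\int_0^{|\eta|}|B^\top e^{\pm irA^\top}z|^2\,dr
\ge\frac1{|\eta|}\sum_{j=0}^{\lfloor|\eta|\rfloor-1}
F(\pm1,e^{\pm ijA^\top}z)\gtrsim|z|^2 ,
\]
because \(\lfloor|\eta|\rfloor\ge|\eta|/2\).
\end{proof}

\subsection{Conclusion and sharp time dependence}\label{sec:global-proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We first reduce to Schwartz data. The first identity in \eqref{eq:conj} for
\(|\xi|\le1\), and \eqref{eq:group} for \(|\xi|>1\), show that
\(q_T\mapsto q(t)\) is bounded for the norm of \(\Ym\), uniformly in
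\(t\in[0,T]\). Moreover,
\(\|B^\top f\|_{L^2}=\|B^\top\Pi_0f\|_{L^2}\le\|B\|\,\|f\|_{\Ym}\). So the
flow extends to \(\Ym\), and \(q_T\mapsto B^\top q\) is continuous from
\(\Ym\) to \(L^2((0,T)\times\R;\R^m)\). It therefore suffices to prove
\eqref{eq:global}, and later \eqref{eq:local}, for
\(q_T\in\mathcal S(\R;\R^N)\).

For such data, Plancherel's theorem and \eqref{eq:gramian} give
\begin{equation}\label{eq:energy}
\int_0^T\!\!\int_\R|B^\top q|^2\,dx\,dt
\asymp T\sum_{k=0}^K\int_\R\rho_k(T\xi)\,|\Pi_k\widehat q_T(\xi)|^2\,d\xi .
\end{equation}
Since \(\rho_k(T\xi)\ge\min\{1,T^{2K}\}\rho_k(\xi)\), this proves
\eqref{eq:global}.

For optimality, take \(k\in\{0,K\}\) and \(\widehat q_T=\varphi v\), where
\(0\ne v\in\cV_k\) and \(0\ne\varphi\in C_c^\infty(-1,1)\) is real and even.
On the support of \(\varphi\) we have \(\rho_k(T\xi)\le T^{2k}\rho_k(\xi)\).
So \eqref{eq:energy} is \(\lesssim T^{2k+1}\|q_T\|_{\Ym}^2\), and the best
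constant is \(\gtrsim T^{-(2k+1)}\) for both values of \(k\).
\end{proof}

\section{Localized observability and finite differences}\label{sec:local}

\subsection{A telescoping inequality}

We use the following discrete form of Poincar\'e's inequality.

\begin{lemma}\label{lem:telescope}
Let \(J\subset(0,L)\) be an open interval of length \(h>0\), and let \(n\) be
an integer with \(nh\ge L\). Every continuous \(f:[0,L]\to\R^m\) satisfies
\[
\int_0^L|f|^2\,dt\le 2n\int_J|f|^2\,dt
+2n^2\int_0^{L-h}|f(t+h)-f(t)|^2\,dt .
\]
\end{lemma}

\begin{proof}
For \(s\in J\), the progression \(P_s=(s+h\Z)\cap(0,L)\) contains \(s\) and
has at most \(n\) points. Telescoping from \(s\) to \(t\in P_s\) and applying
the Cauchy--Schwarz inequality gives
\[
|f(t)|^2\le2|f(s)|^2+2n\sum_{r\in P_s,\ r<L-h}|f(r+h)-f(r)|^2 .
\]
Sum over \(t\in P_s\) and integrate over \(s\in J\). The result follows
because the translates of \(J\) by \(h\Z\) tile \(\R\) up to a null set.
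\end{proof}

\subsection{From the observation set to the whole line}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let \(\lambda_1,\dots,\lambda_p\) be the roots of the minimal polynomial of
\(A\), listed with multiplicity. Define
\[
w_0=B^\top q,\qquad
w_k(t,x)=w_{k-1}(t+h,x+\lambda_kh)-w_{k-1}(t,x)\quad(1\le k\le p).
\]

\step{Step 1: The last difference vanishes.}
We claim that \(w_p=0\). If \(A\) is diagonalizable, \(w_0\) is a sum of
waves \(g_k(x-\lambda_kt)\). The difference operators commute, and the
\(k\)-th one annihilates the \(k\)-th wave. In general, \eqref{eq:fourier}
gives
\[
\widehat w_p(t,\xi)=B^\top\prod_{k=1}^p
\bigl(e^{-ih\xi(A^\top-\lambda_kI)}-I\bigr)\,\widehat q(t,\xi).
\]
The \(k\)-th factor is \(A^\top-\lambda_kI\) times a matrix commuting with
\(A^\top\). The product is zero because
\(\prod_k(A^\top-\lambda_kI)=0\).

\step{Step 2: The differences are observed.}
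For \(0\le k\le p-1\), set
\[
U_k=(0,T-kh)\times\bigcup_{j\in\Z}(a_j+k\Lambda h,\ b_j-k\Lambda h),
\qquad Y_k=\iint_{U_k}|w_k|^2\,dx\,dt .
\]
Thus \(U_0=(0,T)\times\cO\). For \(k\ge1\), both \(U_k\) and its translate by
\((h,\lambda_kh)\) lie in \(U_{k-1}\). Hence \(Y_k\le4Y_{k-1}\), and
\begin{equation}\label{eq:Y}
Y_k\le4^kY_0 .
\end{equation}

\step{Step 3: Every characteristic stays in \(U_{p-1}\) for a time \(h\).}
Put \(\delta=p\Lambda h\). By \eqref{eq:hn}, we have \(3\delta\le\ell\) and
\(3\delta\le\lambda_*T-G\). The first inequality shows that the intervals
\([a_j+\delta,b_j-\delta]\) are nonempty. The complement of their union
consists of disjoint open intervals of length at most \(G+2\delta\). The
second inequality gives
\[
\lambda_*(T-ph)\ge\lambda_*T-\delta\ge G+2\delta .
\]
So, for \(\lambda\in\sigma(A)\) and \(y\in\R\), the closed segment
\(\{y+\lambda t:0\le t\le T-ph\}\) cannot lie in that complement. Choose
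\(t_0\in[0,T-ph]\) and \(j\) with \(y+\lambda t_0\in[a_j+\delta,b_j-\delta]\).
During the time interval \(J=(t_0,t_0+h)\), the point \(y+\lambda t\) moves
by less than \(\Lambda h\). Therefore
\begin{equation}\label{eq:visit}
(t,y+\lambda t)\in U_{p-1}\qquad\text{for all }t\in J .
\end{equation}

\step{Step 4: Summation along characteristics.}
For \(0\le k\le p\), let \(X_k=\int_0^{T-kh}\int_\R|w_k|^2\,dx\,dt\). Fix
\(k\le p-1\) and \(y\in\R\), write \(\lambda=\lambda_{k+1}\), and set
\(f(t)=w_k(t,y+\lambda t)\). Then
\[
f(t+h)-f(t)=w_{k+1}(t,y+\lambda t).
\]
Apply Lemma~\ref{lem:telescope} with \(L=T-kh\) and the interval \(J\) of
Step 3. By \eqref{eq:visit} and the inclusion \(U_{p-1}\subset U_k\),
\begin{align*}
\int_0^{T-kh}|w_k(t,y+\lambda t)|^2\,dt
&\le2n\int_0^{T-kh}\bigl(\chi_{U_k}|w_k|^2\bigr)(t,y+\lambda t)\,dt\\
&\quad+2n^2\int_0^{T-(k+1)h}|w_{k+1}(t,y+\lambda t)|^2\,dt .
\end{align*}
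Integration in \(y\) yields
\[
X_k\le2nY_k+2n^2X_{k+1}.
\]
Since \(X_p=0\) by Step 1, iteration and \eqref{eq:Y} give
\[
X_0\le2n\sum_{k=0}^{p-1}(8n^2)^k\,Y_0
\le4n(8n^2)^{p-1}Y_0\le8^pn^{2p-1}Y_0 .
\]
This is \eqref{eq:compare}.
\end{proof}

\subsection{Conclusion of the localized estimate}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
As noted in Section~\ref{sec:global-proof}, we may take
\(q_T\in\mathcal S(\R;\R^N)\). Let \(T\in(\Tg,T_1]\). Since \(h\le T\) and
\(T-\Tg\le T_1\), formula \eqref{eq:hn} gives
\[
n\le\frac{2T}{h}\le\frac{\kappa}{T-\Tg},\qquad
\kappa:=6p\Lambda T_1\max\Bigl\{\frac{T_1}{\ell},\frac1{\lambda_*}\Bigr\}.
\]
Insert \eqref{eq:compare} into \eqref{eq:global} and use \(T>\Tg>0\). This
proves \eqref{eq:local} with
\[
C=8^p\kappa^{2p-1}\,C_*\max\{\Tg^{-1},\Tg^{-(2K+1)}\}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharp}
The exponent \(2p-1\) cannot be lowered in the generality of
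Theorem~\ref{thm:compare}; for \(p=2\), compare
\cite[Proposition~5.12]{S2}. Let \(A^\top\) be the upper triangular
\(p\times p\) Jordan block with eigenvalue \(\lambda>0\), and take \(B=e_1\)
and \(q_T=\phi\,e_p\). With \(s=T-t\),
\[
B^\top q=\frac{s^{p-1}}{(p-1)!}\,\phi^{(p-1)}(x+\lambda s).
\]
Put \(\tau=T-\Tg\), choose a gap \((b,a)\) of \(\cO\) with
\(a-b>G-\lambda\tau\), and let
\(0\ne\phi\in C_c^\infty(a+2\lambda\tau,a+3\lambda\tau)\). For
\(3\tau\le s\le T\), the signal is supported inside this gap. The ratio of
the two integrals in \eqref{eq:compare} is therefore at least
\((T/(3\tau))^{2p-1}\).
\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}

The Kalman condition enters only through the whole-line estimate, and the
geometry of \(\cO\) only through Theorem~\ref{thm:compare}. Each of the \(p\)
uses of Lemma~\ref{lem:telescope} costs a factor \(n^2\), except the one
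applied to \(w_{p-1}\), whose increments vanish and which costs \(n\). This
accounts for the exponent \(2p-1\).

When the spectrum is real and nonzero, Theorem~\ref{thm:compare} transfers
any whole-line estimate to sets satisfying \eqref{eq:BG}, for \(T>\Tg\). For
example, under the Kalman condition, \cite[Section~6]{S1} shows that for each
\(T>0\) the whole-line observation is equivalent to an explicit
Jordan-adapted norm of \(q_T\). By \eqref{eq:compare}, the same then holds
for the observation on \(\cO\). This recovers the localized estimate
\cite[(1.6)]{S2} for such sets.

The example in Remark~\ref{rem:sharp} is not diagonalizable when \(p\ge2\).
As in \cite{S1}, we do not claim that \(2p-1\) is the best exponent in
Theorem~\ref{thm:local}.

\begin{thebibliography}{99}

\bibitem{AI} R.~Aliev and V.~Ismailov,
\emph{On the representation by bivariate ridge functions},
arXiv:1606.07940.

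\bibitem{DP} F.~Dai and A.~Prymak,
\emph{On directional Whitney inequality}, arXiv:2010.08374.

\bibitem{Ko} O.~Kovrijkine,
\emph{Some results related to the Logvinenko--Sereda theorem},
Proc. Amer. Math. Soc. \textbf{129} (2001), 3037--3047.

\bibitem{LP} E.~Lanconelli and S.~Polidoro,
\emph{On a class of hypoelliptic evolution operators},
Rend. Sem. Mat. Univ. Politec. Torino \textbf{52} (1994), 29--63.

\bibitem{L} J.-L.~Lions,
\emph{Exact controllability, stabilization and perturbations for distributed
systems}, SIAM Rev. \textbf{30} (1988), 1--68.

\bibitem{P} A.~Pinkus,
\emph{Ridge Functions}, Cambridge University Press, 2015.

\bibitem{Se} T.~I.~Seidman,
\emph{How violent are fast controls?},
Math. Control Signals Systems \textbf{1} (1988), 89--95.

\bibitem{S1} Y.~Simpore,
\emph{Kalman structure and observability for transport systems},
arXiv:2606.17814 (2026).

\bibitem{S2} Y.~Simpore,
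\emph{An abstract observability criterion via translation hulls, with
applications to transport systems}, arXiv:2611.20120 (2026).

\bibitem{Z} E.~Zuazua,
\emph{Stable observation of additive superpositions of partial differential
equations}, Systems Control Lett. \textbf{93} (2016), 21--29.

\end{thebibliography}

\end{document}
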